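\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}{Definition}[section]
\newdefinition{remark}{Remark}
\newdefinition{assumption}{Assumption}
\newdefinition{algorithm}{Algorithm}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HS}{\mathcal{H}^S}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reg}{\mathcal{C}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

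\begin{frontmatter}
\title{Confidence Regions for the Stability Space that are Valid under Stationarity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stability space of a multivariate time series consists of its stationary linear combinations. We construct confidence regions for it whose coverage holds for every sample size and dimension as soon as the stable scores are strictly stationary. No moment, mixing or ergodicity condition is needed, and the other components are arbitrary. This generality is compatible with superconsistency. Suppose that a fixed number of trends satisfy a non-degenerate functional limit theorem with negligible initial values, and that their lowest order of integration is $d$. If the scores are centred and weakly dependent, the first region shrinks at the parametric rate $T^{-d}$. With a non-zero mean the rate is $T^{1/2-d}$, and for random walks this loss is unavoidable. A second, sequential region is consistent for every series whose differences of some order are stationary and ergodic, subject only to the usual convention on initial values. In that class it eventually finds the dimension of the space with any prescribed probability below one, whereas no estimator of the dimension is consistent. Finally, whatever the cause of non-stationarity, if a model is identified from the infinite trajectory, then for any prior there are valid regions that are consistent at almost every member of the model.
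\end{abstract}
\end{frontmatter}

\section{Introduction}

Economic and environmental indicators are often non-stationary, although some of their linear combinations are not. These combinations describe the equilibria of the system, and they are the natural input for forecasting and changepoint methods. In the cointegration theory of \citet{engle1987} and \citet{johansen1991} they are studied within a model that specifies both the order of integration and the short-run dynamics. Neither is usually known.

Let $\{X_n,n\geq 1\}$ be a time series in $\R^m$, observed for $n=1,\dots,T$. \citet{vasquez2025} propose to discard the model and keep its object of interest. They define the \emph{stability space} $\HS$ as the set of vectors $v$ for which $v'X$ is stationary, and estimate it by screening the scores of Principal Component Analysis (PCA) or Partial Least Squares with the KPSS test of \citet{kpss1992}. They leave two matters open. The first is to formalise the use of this space when the cause of non-stationarity is not specified (their Remark~3). The second is to quantify the errors made in deciding which scores are stationary. Behind both lies the question addressed in this work: can inference on $\HS$ be based on its definition alone?

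The available theory asks for considerably more. The eigenvector methods of \citet{harris1997}, \citet{chen2006} and \citet{zhang2019} avoid a parametric model, and the last two allow different orders of integration. \citet{barigozzi2024} allow infinite variance, and \citet{hamilton2026} and \citet{ammon2026} study large panels of mixed persistence. All of them impose a linear structure, moment conditions or functional limit theorems. The closest confidence regions are those of \citet{wright2000} and \citet{muller2013}, who invert stationarity tests. Their coverage is robust to the nature of the trends, but it is asymptotic and requires weakly dependent equilibrium errors. Highly persistent stationary errors are known to distort such tests severely \citep{muller2005}.

There are well-known reasons to expect that some such restriction is needed. \citet{cochrane1991} and \citet{blough1992} observe that stationary and unit root processes can imitate each other in any finite sample. \citet{muller2008} proves that $\mathsf{I}(0)$ and $\mathsf{I}(1)$, when defined through functional limit theorems, cannot be consistently discriminated. Moreover, the ergodic theorem has no rate, so there is no bound on the time that a stationary series may take to reveal its mean.

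We show that no restriction on dependence is needed. The reason is that a stationary series does not distinguish its first date from the others. Whatever its dependence, the probability that a given event occurs at the first date, and occurs on less than a fraction $\alpha$ of all dates, is at most $\alpha$. A trend does distinguish its first date, because it is unusually small there. Applying this observation to local averages gives a confidence region that is valid for all strictly stationary scores and, in the classical centred model, is superconsistent (Theorem~\ref{thm:fixed}). To our knowledge, it is the first region for a cointegration space with both properties. It uses the information in the initial values, which the finite-sample imitation argument leaves aside.

We then remove the assumptions used for consistency. A sequential region (Theorem~\ref{thm:seq}) eventually discards every score that violates recurrence or the ergodic theorem. By a representation theorem that needs no moments (Theorem~\ref{thm:rep}), this covers all series with stationary ergodic differences of any order and compatible initial values. For other causes of non-stationarity, Theorem~\ref{thm:complete} shows that any conclusion which can be drawn with certainty from the infinite trajectory can also be reached, almost surely under a given prior, by valid finite-sample regions.

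Several ingredients have earlier sources. \citet{chikina2017} test the initial state of a reversible Markov chain without mixing assumptions. \citet{vyugin1998} uses the upcrossing inequality of \citet{bishop1968} to test individual sequences, and \citet{bienvenu2011} study algorithmic tests for the class of stationary measures. Averaging statistics with bounded expectation is standard in anytime-valid inference \citep{ramdas2023}. For first differences and a single direction, the dichotomy in Theorem~\ref{thm:rep} is essentially the coboundary criterion of \citet{schmidt1977} and \citet{moore1980}.

Section~\ref{sec:coint} develops cointegration without moment conditions, and Section~\ref{sec:space} formulates the inference problem. Section~\ref{sec:method} presents the procedures and their properties. Section~\ref{sec:limits} shows what cannot be improved, Section~\ref{sec:examples} verifies the hypotheses in examples, and Section~\ref{sec:discussion} discusses the scope of the results. All proofs are collected in the Appendix.

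\section{Cointegration notion}
\label{sec:coint}

Throughout, \emph{stationary} means strictly stationary. We write $\Delta X_n:=X_n-X_{n-1}$, $P_V$ for the orthogonal projection onto a subspace $V$, and $\norm{\cdot}$ for the Euclidean or operator norm.

\begin{assumption}
\label{ass:integrated}
For some integer $d\geq 1$, the series $\{\Delta^dX_n,n>d\}$ is stationary and ergodic.
\end{assumption}

The value of $d$ need not be known or minimal. Thus, the assumption includes mixtures of integration orders, multicointegration, polynomial trends and fractional processes with stationary ergodic differences. The Granger Representation Theorem is not available at this level of generality. The following result replaces it.

\begin{definition}
A real sequence $y$ \emph{escapes} if $T^{-1}\#\{n\leq T:\abs{y_n}\leq R\}\to 0$ for every $R>0$.
\end{definition}

\begin{theorem}
\label{thm:rep}
Under Assumption~\ref{ass:integrated}, there are a non-random subspace $\W$, a stationary ergodic series $U$ in $\W$, and a $\W$-valued polynomial $p$ of degree less than $d$ with possibly random coefficients, such that the following hold with probability one.
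\begin{enumerate}[(i)]
\item $P_{\W}X_n=U_n+p(n)$ for all $n$.
\item For every $R>0$ and every compact set $F$ of unit vectors disjoint from $\W$,
\[
\sup_{v\in F}\ T^{-1}\#\{n\leq T:\abs{v'X_n}\leq R\}\to 0 .
\]
\item $v'X$ escapes for every $v$ outside the subspace $H:=\{v\in\W: v'p\text{ is constant}\}$.
\end{enumerate}
\end{theorem}

The polynomial $p$ can be changed at will through the initial values $X_1,\dots,X_d$. As is customary \citep[Theorem~4.2]{johansen1995}, we choose them so that they introduce no non-stationarity of their own.

\begin{assumption}
\label{ass:initial}
Assumption~\ref{ass:integrated} holds and the polynomial $p$ is non-random.
\end{assumption}

\section{Stability Space}
\label{sec:space}

From now on, $X$ is an arbitrary random sequence unless an assumption is mentioned.

\begin{definition}
Following \citet{vasquez2025}, a vector $v$ is a \emph{stability relation} if $\{v'X_n,n\geq 1\}$ is stationary, and $\HS$ is the set of these vectors. We denote by $r$ the largest dimension of a subspace contained in $\HS$. A subspace $V$ is \emph{stable} if the vector series $\{P_VX_n,n\geq1\}$ is stationary.
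\end{definition}

\begin{remark}
\label{rem:cone}
The set $\HS$ is a closed cone, since stationarity is preserved under limits. It need not be a vector space; see \citet{sundararajan2021} and Section~\ref{sec:examples}. Under Assumption~\ref{ass:initial} it is the stable subspace $H$ of Theorem~\ref{thm:rep}, because a stationary series does not escape.
\end{remark}

For a subspace $V$ and a family $\Reg$ of subspaces, let
\[
\gap(V):=\max_{v\in V,\ \norm{v}\leq1}\dist(v,\HS),\qquad \rad(\Reg):=\sup_{V\in\Reg}\gap(V).
\]
When $\HS$ is a vector space and $\dim V=r$, the gap is the sine of the largest principal angle between $V$ and $\HS$. It equals one if $\dim V>r$.

\begin{definition}
A family $\Reg_T$ of subspaces, computed from $X_1,\dots,X_T$, is an \emph{honest region} of level $1-\alpha$ if $\Prob(V\in\Reg_T)\geq 1-\alpha$ for every law of $X$ and every subspace $V$ that is stable under it. We denote by $\hat r_T$ the largest dimension of a member of $\Reg_T$.
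\end{definition}

Honesty controls the loss of stationary scores. A small radius controls the false positives, because every accepted score, however it was selected from the data, then has weights close to a stability relation. We call the regions \emph{consistent} if their radius tends to zero.

\begin{remark}
Weak stationarity would not suffice. Any law on $\R^T$ with finite variances can be mixed with a component of arbitrarily small probability so as to have mean zero and covariance proportional to the identity. Concatenating independent blocks then gives a white noise. Hence the power of a test that is valid for all weakly stationary series cannot exceed its level.
\end{remark}

Our coverage statements rest on the following consequences of two classical inequalities.

\begin{lemma}
\label{lem:return}
Let $\{Z_n,n\geq1\}$ be stationary with values in $[0,1]$. Put $\bar Z_n:=n^{-1}\sum_{i\leq n}Z_i$ and $\rho:=\inf_n\bar Z_n$. For $0\leq a<b$, let $K$ be the number of times that $\bar Z_n$ passes from strictly below $a$ to strictly above $b$. Then, with the convention $0/0=0$,
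\[
\E[Z_1\mathbf 1\{\rho<t\}]\leq t\quad\text{for all }t>0,\qquad \E[Z_1/\sqrt{\rho}\,]\leq 2,\qquad (b-a)\,\E[K]\leq 1 .
\]
\end{lemma}

\section{Methodology}
\label{sec:method}

\subsection{Fixed-sample procedure}

Local averaging reduces centred stationary noise and preserves a trend. We therefore examine whether the first local average of the scores is small, relative to the later ones, in a way that is seldom repeated.

\begin{algorithm}
\label{algo:fixed}
Fix a subspace $V$ and $\alpha\in(0,1)$, and let $h:=\lceil T/4\rceil$. For $j=1,2,\dots$, put $\ell_j:=\lceil 2^{-j^2}T\rceil$ and $\alpha_j:=\alpha/(j(j+1))$.
\begin{enumerate}[Step 1.]
\item For $n=1,\dots,2h-1$, compute
\[
M_{j,n}:=\Big\lVert \ell_j^{-1}\sum_{i=n}^{n+\ell_j-1}P_VX_i\Big\rVert .
\]
\item Call a date $n\leq h$ \emph{quiet} if $M_{j,n}\leq 2^{-j}\max_{n\leq i<n+h}M_{j,i}$.
\item Reject $V$ if date $1$ is quiet and the number of quiet dates is less than $\alpha_jh$.
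\end{enumerate}
The region $\Reg_T^F$ consists of the subspaces that are not rejected for any $j$.
\end{algorithm}

Only $X_1,\dots,X_T$ are used, since $2h+\ell_j-2\leq T$. The loop can stop as soon as $\alpha_jh\leq1$. No bandwidth, long-run variance or order of integration has to be supplied.

The next assumption concerns the size of the region and plays no part in its coverage. It allows $m$ and the law of $X$ to depend on $T$.

\begin{assumption}
\label{ass:fclt}
The set $\HS$ is a stable subspace of fixed codimension $q\geq1$. Let the columns of $\beta_\perp$ be an orthonormal basis of its orthogonal complement. For some invertible $q\times q$ matrices $D_T$, the piecewise linear process defined by
\[
G_T(0):=0,\qquad G_T(n/T):=D_T^{-1}\beta_\perp'X_n\quad\text{for }n=1,\dots,T,
\]
converges in law in $C([0,1],\R^q)$ to a process $G$. For some $\gamma>0$, almost surely, $G$ is H\"older continuous of order $\gamma$ and
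\begin{equation}
\label{eq:det}
\int_{[0,1]^q}\abs{\det[G(u_1),\dots,G(u_q)]}^{-\gamma}\,du<\infty .
\end{equation}
\end{assumption}

Since $G(0)=0$, the initial values of the trends are asymptotically negligible. Condition \eqref{eq:det} expresses the linear independence of the limiting trends, and Proposition~\ref{prop:limits} verifies it for the usual limits.

\begin{theorem}
\label{thm:fixed}
\begin{enumerate}[(i)]
\item For every $m$ and $T$, the region $\Reg_T^F$ is honest of level $1-\alpha$.
\item Let Assumption~\ref{ass:fclt} hold, and put $s_T:=\max_{n\leq T}\norm{\sum_{i\leq n}P_{\HS}X_i}$. For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, $\alpha$ and the law of $G$, such that
\[
\liminf_{T\to\infty}\ \Prob\Big(\rad(\Reg_T^F)\leq C\,\norm{D_T^{-1}}\,\frac{s_T}{T}\Big)\geq 1-\varepsilon .
\]
In particular, if $\norm{D_T^{-1}}s_T/T\to0$ in probability, then $\liminf_T\Prob(\hat r_T=r)\geq1-\alpha$.
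\end{enumerate}
\end{theorem}

In the usual models $\norm{D_T^{-1}}=O(T^{1/2-d})$, where $d>1/2$ now denotes the lowest order of integration among the trends. The same region then has the following radii.
\begin{center}
\begin{tabular}{lcc}
\hline
Stable scores & Order of $s_T$ & Radius \\
\hline
Centred, weakly dependent & $T^{1/2}$ & $O_p(T^{-d})$\\
Centred, with memory parameter $0<b<1/2$ & $T^{1/2+b}$ & $O_p(T^{b-d})$\\
Integrable, otherwise arbitrary & $T$ & $O_p(T^{1/2-d})$\\
Centred, weakly dependent, $m$ increasing & $(mT)^{1/2}$ & $O_p(m^{1/2}T^{-d})$\\
\hline
\end{tabular}
\end{center}
For $d=1$, the first line is the superconsistent rate of \citet{stock1987}. The last line gives consistency for $m=o(T^2)$, so the dimension may exceed the sample size.

\subsection{Sequential procedure}

We now keep $m$ fixed and dispense with limit theorems for the trends.

\begin{definition}
An \emph{evidence process} is a sequence of non-negative lower semicontinuous functions $e_T(v,y)$ of a unit vector $v$ and of the first $T$ terms of a real sequence $y$. It is required to be non-decreasing in $T$, and its limit must satisfy $\E[e_\infty(v,Y)]\leq1$ for every $v$ and every stationary $Y$.
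\end{definition}

Let $\sigma_V$ be the uniform distribution on the unit sphere of $V$. We set $E_T(\{0\}):=0$ and
\[
E_T(V):=\int e_T(v,v'X)\,\sigma_V(dv),\qquad \Reg_T^E:=\{V:E_T(V)\leq1/\alpha\}.
\]

To obtain an explicit evidence process, choose for each $k$ a countable set that is uniformly dense among the continuous compactly supported functions $\R^k\to[0,1]$. Include in it the functions $(1-\norm{\cdot-c}/s)_+$ with rational $c$ and $s>0$. Enumerate the triples $(f_j,a_j,b_j)$ formed by one of these functions, of $k_j$ arguments, and two rationals $0\leq a_j<b_j\leq 1$.

\begin{algorithm}
\label{algo:seq}
Given $y_1,\dots,y_T$, consider the indices $j\leq T$ with $k_j\leq T$.
\begin{enumerate}[Step 1.]
\item Compute $Z_{j,n}:=f_j(y_n,\dots,y_{n+k_j-1})$ and its running averages for $n\leq T-k_j+1$.
\item Record the minimum $\rho_{j,T}$ of these averages, and the number $K_{j,T}$ of their passages from strictly below $a_j$ to strictly above $b_j$.
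\item Return, for every $v$,
\[
e_T(v,y):=\sum_j2^{-j}\Big(\frac{Z_{j,1}}{4\sqrt{\rho_{j,T}}}+\frac{b_j-a_j}{2}K_{j,T}\Big).
\]
\end{enumerate}
\end{algorithm}

\begin{definition}
A real sequence $y$ is \emph{irregular} if, for some $k$, one of the following holds.
\begin{enumerate}[(a)]
\item Some neighbourhood of $(y_1,\dots,y_k)$ is visited by $(y_n,\dots,y_{n+k-1})$ on a set of dates of lower density zero.
\item For some continuous compactly supported $f$, the running averages of $f(y_n,\dots,y_{n+k-1})$ do not converge.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm:seq}
Let $e$ be an evidence process.
\begin{enumerate}[(i)]
\item For every law of $X$ and every subspace $V\subset\HS$,
\[
\Prob(V\in\Reg_T^E\text{ for all }T)\geq1-\alpha .
\]
\item Suppose that, with probability one,
\begin{equation}
\label{eq:exposed}
e_\infty(v,v'X)=\infty\quad\text{for all unit vectors }v\notin\HS .
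\end{equation}
Then, almost surely, $\rad(\Reg_T^E)\to0$ and $\hat r_T\leq r$ for all large $T$. With probability at least $1-\alpha$, we have $\hat r_T\geq r$ for all $T$ and $\hat r_T=r$ for all large $T$. If $r$ is known, any minimiser $\hat V_T$ of $E_T$ among subspaces of dimension $r$ satisfies $\gap(\hat V_T)\to0$ almost surely.
\item Algorithm~\ref{algo:seq} defines an evidence process. It satisfies \eqref{eq:exposed} whenever, almost surely, $v'X$ is irregular for all $v\notin\HS$. This is the case for every series satisfying Assumption~\ref{ass:initial}.
\end{enumerate}
\end{theorem}

Thus, one procedure serves the whole class of Assumption~\ref{ass:initial}, with no knowledge of the integration orders, the tails or the dependence. Intersecting $\Reg_T^F$ and $\Reg_T^E$, each computed with $\alpha/2$, gives an honest region with both this consistency and the rates of Theorem~\ref{thm:fixed}.

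\subsection{Arbitrary causes of non-stationarity}

Irregularity is only one way of recognising a non-stationary trajectory. The least that one can require is that the stability space be recognisable in some way when the entire trajectory is available.

\begin{definition}
An \emph{identification rule} assigns to every $x\in(\R^m)^{\N}$ a closed set $\Sigma(x)$ of unit vectors, in such a way that:
\begin{enumerate}[(a)]
\item $\{x:\Sigma(x)\cap F=\emptyset\}$ is a Borel set for every closed $F$;
\item under every law of $X$, each unit vector of $\HS$ belongs to $\Sigma(X)$ almost surely.
\end{enumerate}
A model $\{\Prob_\vartheta\}$ is \emph{identified} if some rule satisfies $\Sigma(X)\subset\HS$ almost surely under every $\Prob_\vartheta$.
\end{definition}

Identification is necessary for \eqref{eq:exposed}, because the closure of $\{v:e_\infty(v,v'x)<\infty\}$ is a rule. It contains no rate and no uniformity. Nevertheless, it is also sufficient, up to a null set of parameters.

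\begin{theorem}
\label{thm:complete}
For every identification rule $\Sigma$ and every probability $Q$ on $(\R^m)^{\N}$, there is an evidence process such that, for $Q$-almost every $x$,
\[
e_\infty(v,v'x)=\infty\quad\text{for all unit vectors }v\notin\Sigma(x).
\]
Consequently, given an identified, measurably parametrised model and a prior on $\vartheta$, there are regions satisfying Theorem~\ref{thm:seq}(i) under every law and the conclusions of Theorem~\ref{thm:seq}(ii) for almost every $\vartheta$. For a countable identified model, they can be made to hold for every $\vartheta$.
\end{theorem}

This is an existence result. The process it provides can be averaged with that of Algorithm~\ref{algo:seq}, which preserves the conclusions for both.

\subsection{PCA}

Theorem~\ref{thm:rep} also justifies the use of the estimator of \citet{harris1997} outside the $\mathsf{CI}(1,1)$ setting, as advocated by \citet{vasquez2025}. No moment or limit theorem is required of the trends.

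\begin{proposition}
\label{prop:pca}
Let Assumption~\ref{ass:initial} hold with $p$ constant and $\E\norm{U_1}^2<\infty$. The span of the eigenvectors associated with the $r$ smallest eigenvalues of $S_T:=T^{-1}\sum_{n\leq T}X_nX_n'$ converges almost surely to $\HS$.
\end{proposition}

\section{Limits of honest inference}
\label{sec:limits}

The first and third rates displayed after Theorem~\ref{thm:fixed} differ by a factor $\sqrt T$. The following result shows that the first is optimal, and that so is the third for random walks.

\begin{proposition}
\label{prop:lower}
Let $X_n=[\nu+\epsilon_n,\ N_n]'$, where $\epsilon$ is standard Gaussian white noise independent of $N$. Let $V_\delta$ be the line spanned by $[1,\delta]'$, let $\Reg_T$ be any honest region of level $1-\alpha$, and let $0<c<1$.
\begin{enumerate}[(i)]
\item If $\nu=0$, $\E[N_n^2]\leq T^{2d-1}$ for $n\leq T$, and $\delta=cT^{-d}$, then $\Prob(V_\delta\in\Reg_T)\geq1-\alpha-c$.
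\item If $N$ is a standard Gaussian random walk with $N_0=0$ and $\delta=cT^{-1/2}$, the same bound holds on average over $\nu\sim\mathcal N(0,1)$.
\end{enumerate}
\end{proposition}

By (ii) and dominated convergence, no sequence of honest regions has radius $o_p(T^{-1/2})$ for every $\nu$. An unknown intercept, which leaves the rate unchanged in the classical theory, therefore changes it when the dependence of the scores is unrestricted.

Next, the error probability $\alpha$ for the dimension in Theorem~\ref{thm:seq} cannot be removed by any method, honest or not.

\begin{proposition}
\label{prop:rank}
Let $m=1$, and let $\tilde r_T\in\{0,1\}$ be estimators such that $\Prob(\tilde r_T=1)\to1$ for every stationary ergodic series. Then there is a series satisfying Assumption~\ref{ass:initial} with $d=1$ and $r=0$ for which $\limsup_T\Prob(\tilde r_T=1)=1$.
\end{proposition}

\section{Examples}
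\label{sec:examples}

\subsection{Mixed and fractional orders of integration}

\begin{proposition}
\label{prop:limits}
Let $B$ be a vector Brownian motion. The conditions on $G$ in Assumption~\ref{ass:fclt} hold in each of the following cases.
\begin{enumerate}[(i)]
\item Each coordinate of $G$ is a linear combination of the coordinates of $B$, their iterated integrals and positive integer powers of $u$, and $\int_0^1GG'$ is almost surely non-singular.
\item $G_i(u)=\int_0^u(u-s)^{d_i-1}dB_i(s)$ with $d_i>1/2$, and $B$ has non-singular covariance.
\end{enumerate}
\end{proposition}

The first case contains the standard limits for mixtures of $\mathsf I(1)$ and $\mathsf I(2)$ series, including multicointegrated systems and drifts. The second contains the limits for fractionally integrated series started at zero.

\subsection{Deterministic trends and breaks}

Let $X_n=U_n+\beta_\perp g(n)$, where $U$ is stationary, $g$ is non-random, and $\abs{\theta'g(n)}\to\infty$ for every $\theta\neq0$. One may take $g(n)=[\log\log(n+2),\sqrt n,2^n]'$. Almost surely the empirical distributions of $U$ are tight, so all scores with $\beta_\perp'v\neq0$ escape, and Theorem~\ref{thm:seq}(iii) applies.

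For recurring breaks, let the $X_n$ be independent, with law $\mu_0$ when $\lfloor\log_2n\rfloor$ is even and $\mu_1$ otherwise. Then $\HS$ is the set of vectors under which $\mu_0$ and $\mu_1$ have the same image. Almost surely, the empirical distribution of $X$ has both $(\mu_0+2\mu_1)/3$ and $(2\mu_0+\mu_1)/3$ as limit points. Hence all other scores are irregular, whether the break affects the mean, the variance or the shape of the distribution. If $\mu_0$ and $\mu_1$ are centred bivariate normal laws with unit variances and different correlations, $\HS$ is the union of the two axes. The theorem applies although this is not a vector space.

A single break at a fixed date is different. A Gaussian white noise whose mean changes once has a law equivalent to a stationary one, so no identification rule can discard it.

\section{Discussion}
\label{sec:discussion}

The definition of the stability space, read in the strict sense, is enough for finite-sample inference. Conditions on moments and dependence then determine only the size of the confidence region. Under the classical conditions with centred scores, that size has the parametric order. Consistency holds throughout the class of Assumption~\ref{ass:initial}, and for other causes of non-stationarity it reduces to identification.

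The results have limitations. Coverage refers to exactly stationary scores; if their law only has a density bounded by $L$ with respect to a stationary law, the error bound becomes $L\alpha$. The power of the fixed-sample procedure requires the trends to be small at the start of the sample relative to their later size. Its rate has been proved for a fixed number of trends, although $m$ may grow. The constants have not been optimised and we report no numerical study. Moreover, long series are intrinsically needed: the periodic extension of any sample, started at a uniform phase, is stationary, so a non-randomised honest region excludes nothing when $T<1/\alpha$.

Finally, testing a given subspace with Algorithm~\ref{algo:fixed} requires only moving averages, but describing the whole region requires a search over subspaces. Efficient methods for that search, and rates for a growing number of trends, remain open.

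\clearpage
\appendix
\section{Proofs of Theoretical Results}

We write $\tau$ for the shift on sequences and $\bar\R$ for the one-point compactification of $\R$. Sequence spaces carry the product topology. The following fact is used twice. If a stationary law on $\bar\R^{\N}$ gives positive mass to $\R^{\N}$, then its conditional law on $\R^{\N}$ is stationary, because $\R^{\N}\subset\tau^{-1}\R^{\N}$ and the two sets have the same mass. The same holds for a joint stationary law with a second sequence.

\vspace{0.6cm}
\noindent\textbf{Proof of Theorem \ref{thm:rep}}: Let $\xi_n:=\Delta^dX_{n+d}$, and let $\mu$ be the law of $\xi$ on $\Omega:=(\R^m)^{\N}$. Consider the equation
\begin{equation}
\label{eq:cob}
\Delta^dy_{n+d}=v'\xi_n\quad\text{for all }n\geq1 .
\end{equation}
Let $\W$ be the set of $v$ for which there is a Borel function $g:\Omega\to\R$ such that $y_n=g(\tau^{n-1}\xi)$ solves \eqref{eq:cob} for $\mu$-almost every $\xi$. This is a subspace. Choosing such functions for an orthonormal basis of $\W$, we obtain a stationary ergodic series $U$ in $\W$ with $\Delta^d(P_{\W}X-U)=0$. This proves (i).

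Fix a trajectory for which (i) holds, $T^{-1}\sum_{n<T}\delta_{\tau^n\xi}$ converges weakly to $\mu$, and the empirical distributions of $U$ are tight. By the ergodic theorem, almost every trajectory has these properties. Suppose that (ii) fails. Then there are $T_k\to\infty$, unit vectors $v_k\to v\notin\W$ and $\delta,R>0$ such that $y^{(k)}:=v_k'X$ lies in $[-R,R]$ on at least $\delta T_k$ of the first $T_k$ dates. We shall show that $v\in\W$.

First, we construct a stationary solution of \eqref{eq:cob}. The probabilities
\[
\pi_k:=T_k^{-1}\sum_{n=0}^{T_k-1}\delta_{(\tau^n\xi,\ \tau^ny^{(k)})}
\]
on $\Omega\times\bar\R^{\N}$ are tight, since their first marginals converge and the second factor is compact. Along a subsequence they converge to a shift-invariant probability $\pi$ with first marginal $\mu$. By the portmanteau theorem, $\pi(\abs{y_1}\leq R)\geq\delta$.

Every point $(\zeta,y)$ in the support of $\pi$ is a limit of atoms $(\zeta^{(k)},z^{(k)})$ of $\pi_k$. Each $z^{(k)}$ is the sum of a polynomial of degree less than $d$ and the solution of $\Delta^dz_{n+d}=v_k'\zeta^{(k)}_n$ with zero initial values. These solutions converge coordinatewise to finite limits. If $y$ has at least $d$ finite coordinates, then the polynomials converge at $d$ points, and hence everywhere. In that case $y\in\R^{\N}$ and $(\zeta,y)$ satisfies \eqref{eq:cob}.

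By Poincar\'e recurrence, $\pi$-almost every $y$ with $\abs{y_1}\leq R$ has infinitely many finite coordinates. Thus $\pi(y\in\R^{\N})\geq\delta$, and conditioning on this event gives a stationary law $\pi^\star$ under which \eqref{eq:cob} holds. Its first marginal is invariant and absolutely continuous with respect to the ergodic law $\mu$, so it equals $\mu$.

Second, we make the solution a function of $\xi$. Let $\Gamma\subset\Omega\times\R^{\N}$ be the Borel set of pairs that satisfy \eqref{eq:cob} and for which the empirical distributions of $y$ converge weakly to a probability $\lambda$ on $\R$ with $\int\arctan\,d\lambda=0$. Each $\zeta$ is paired in $\Gamma$ with at most one $y$. Indeed, two such sequences differ by a polynomial, which is constant by tightness, and the constant is zero because $\arctan$ is strictly increasing.

An injective Borel image of a Borel set is Borel, and the inverse map is Borel \citep[Section~15.A]{kechris1995}. Hence the projection $\Omega_0$ of $\Gamma$ is Borel, and $g(\zeta):=y_1$ is a Borel function on it. Under $\pi^\star$, the empirical distributions of $y$ converge almost surely to a probability on $\R$, and subtracting a suitable constant from $y$ places the pair in $\Gamma$. Therefore $\mu(\Omega_0)=1$. The shift maps $\Gamma$ into itself, so uniqueness gives $y_n=g(\tau^{n-1}\zeta)$. Thus $v\in\W$, and this contradiction proves (ii).

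Finally, (ii) implies (iii) for $v\notin\W$. For $v\in\W\setminus H$, the sequence $v'X$ is the sum of a non-constant polynomial and a sequence with tight empirical distributions, so it escapes. \qed

\vspace{0.6cm}
\noindent\textbf{Proof of Lemma \ref{lem:return}}: The maximal ergodic theorem \citep[Section~1.2]{krengel1985} states that an integrable stationary sequence $Y$ satisfies
\[
\E\Big[Y_1\mathbf 1\Big\{\sup_n\sum_{i\leq n}Y_i>0\Big\}\Big]\geq0 .
\]
For $Y_n=t-Z_n$ the event is $\{\rho<t\}$, which gives the first inequality. Consequently,
\[
\E[Z_1/\sqrt\rho\,]=\int_0^\infty\E[Z_1\mathbf 1\{\rho<s^{-2}\}]\,ds\leq\int_0^\infty\min\{1,s^{-2}\}\,ds=2 .
\]
The upcrossing inequality of \citet{bishop1968} states that $(b-a)\E[K]\leq\E[(Z_1-a)_+]$ for every integrable stationary sequence. Here the right-hand side is at most one. \qed

\vspace{0.6cm}
\noindent\textbf{Proof of Theorem \ref{thm:fixed}}: Let $V$ be stable and fix $j$. Applying Steps 1 and 2 to the infinite series defines the indicator $Z_n$ that date $n$ is quiet, for every $n\geq1$. It is a fixed function of $P_VX_n,P_VX_{n+1},\dots$, so $Z$ is stationary. Rejection implies $Z_1=1$ and $\bar Z_h<\alpha_j$, which has probability at most $\alpha_j$ by Lemma~\ref{lem:return}. Since $\sum_j\alpha_j=\alpha$, part (i) follows.

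For (ii), write $\eta:=2^{-j}$ and $\kappa:=2^{-j^2}$, and let $\theta$ range over the unit sphere of $\R^q$. Let $\mathcal O_j$ be the set of $w\in C([0,1],\R^q)$ satisfying
\begin{align}
\max_{\abs{u-u'}\leq2\kappa}\norm{w(u)-w(u')}&<\eta^2,\label{eq:O1}\\
\min_\theta\max_{u\leq1/4}\abs{\theta'w(u)}&>4\eta,\label{eq:O2}\\
\sup_\theta\ \Leb\{u:\abs{\theta'w(u)}\leq\eta(\norm{w}_\infty+2)\}&<\alpha_j/4 .\label{eq:O3}
\end{align}
The first two left-hand sides are continuous in $w$. The measure in \eqref{eq:O3} is upper semicontinuous in $(\theta,w)$, and so is its supremum over the compact sphere. Hence $\mathcal O_j$ is open.

We claim that, almost surely, $G\in\mathcal O_j$ for all large $j$. If $\abs{\theta'G(u_i)}\leq t$ for $i=1,\dots,q$, then the smallest singular value of $[G(u_1),\dots,G(u_q)]$ is at most $t\sqrt q$. Its determinant is therefore at most $t\,q^{q/2}\norm{G}_\infty^{q-1}$ in absolute value. By \eqref{eq:det} and Markov's inequality on $[0,1]^q$,
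\[
\sup_\theta\ \Leb\{u:\abs{\theta'G(u)}\leq t\}=O(t^{\gamma/q})\quad\text{as }t\to0 .
\]
This gives \eqref{eq:O2} and \eqref{eq:O3} for large $j$. H\"older continuity gives \eqref{eq:O1}, because $\kappa^\gamma=o(\eta^2)$. The claim follows.

Fix $j$ with $\Prob(G\in\mathcal O_j)\geq1-\varepsilon$. Then $\liminf_T\Prob(G_T\in\mathcal O_j)\geq1-\varepsilon$. It remains to show that, if $T\geq1/\kappa$ and $w:=G_T\in\mathcal O_j$, the $j$-th test rejects every $V$ with
\begin{equation}
\label{eq:far}
\gap(V)>\frac{2}{\kappa\eta^2}\,\norm{D_T^{-1}}\,\frac{s_T}{T}.
\end{equation}

Let $\Lambda:=P_V\beta_\perp D_T$ and $\lambda:=\norm{\Lambda}$, and let $\theta$ be a leading right singular vector of $\Lambda$. Then
\[
P_VX_i=\Lambda w(i/T)+P_VP_{\HS}X_i,\qquad \abs{\theta'x}\leq\norm{\Lambda x}/\lambda\leq\norm{x}\quad\text{for }x\in\R^q .
\]
Since $\gap(V)=\norm{P_V\beta_\perp}\leq\lambda\norm{D_T^{-1}}$, condition \eqref{eq:far} gives $\lambda\eta^2>2s_T/(\kappa T)$. Hence every average of $\ell_j$ consecutive values of $P_{\HS}X_i$ within the sample has norm at most $\lambda\eta^2$. Moreover, $\ell_j/T\leq2\kappa$. Writing $z_n:=M_{j,n}/\lambda$ and using \eqref{eq:O1}, we obtain
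\begin{equation}
\label{eq:sandwich}
\abs{\theta'w(u)}-2\eta^2\leq z_n\leq\norm{w(u)}+2\eta^2\quad\text{for }u\in[(n-1)/T,\,n/T].
\end{equation}

Taking $u=0$ gives $z_1\leq2\eta^2$. Since $h\geq T/4$, \eqref{eq:O2} gives $\max_{i\leq h}z_i\geq4\eta-2\eta^2\geq2\eta$. Thus date $1$ is quiet. On the other hand, if date $n$ is quiet, \eqref{eq:sandwich} shows that throughout its interval
\[
\abs{\theta'w(u)}\leq\eta(\norm{w}_\infty+2\eta^2)+2\eta^2\leq\eta(\norm{w}_\infty+2).
\]
By \eqref{eq:O3}, there are fewer than $\alpha_jT/4\leq\alpha_jh$ such dates. Therefore $V$ is rejected, and the bound holds with $C=2/(\kappa\eta^2)$.

For the last assertion, $\hat r_T\geq r$ with probability at least $1-\alpha$ by (i), while $\hat r_T\leq r$ whenever the radius is less than one. \qed

\vspace{0.6cm}
\noindent\textbf{Proof of Theorem \ref{thm:seq}}: If $V\subset\HS$, monotone convergence and Fubini's theorem give $\E[E_\infty(V)]\leq1$. Markov's inequality proves (i).

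The set of all subspaces of $\R^m$, with distance $\norm{P_V-P_{V'}}$, is compact, and both $\gap$ and $\dim$ are continuous on it. If $V_k\to V$, then for large $k$ we have $V_k=O_kV$ with orthogonal matrices $O_k\to I_m$. Fatou's lemma then shows that $E_T$ is lower semicontinuous. In particular, the minimisers in (ii) exist.

Fix a trajectory satisfying \eqref{eq:exposed}. If $V\not\subset\HS$, the unit vectors of $V$ outside the closed set $\HS$ have positive $\sigma_V$-measure, so $E_T(V)\uparrow\infty$. Hence, for all $c,\delta>0$, the compact sets
\[
\{V:E_T(V)\leq c\}\cap\{V:\gap(V)\geq\delta\ \text{ or }\ \dim V>r\}
\]
decrease with $T$ and have empty intersection. They are therefore empty for large $T$. Taking $c=1/\alpha$ shows that the radius tends to zero and that eventually $\hat r_T\leq r$.

Now fix a subspace $V_0\subset\HS$ of dimension $r$. By (i), with probability at least $1-\alpha$ it belongs to every $\Reg_T^E$, and then $\hat r_T\geq r$ for all $T$. Furthermore, $E_T(\hat V_T)\leq E_\infty(V_0)<\infty$ almost surely. Taking $c>E_\infty(V_0)$ above gives $\gap(\hat V_T)\to0$, and (ii) follows.

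For (iii), the statistic of Algorithm~\ref{algo:seq} is non-decreasing in $T$. Since $\rho_{j,T}\geq Z_{j,1}/T$, the ratio $Z_{j,1}/\sqrt{\rho_{j,T}}$ is continuous in $y$, including where $Z_{j,1}=0$. The count $K_{j,T}$ is lower semicontinuous because it is defined by strict inequalities. By Lemma~\ref{lem:return}, the expectation of $e_\infty$ under a stationary law is at most $\sum_j2^{-j}(1/2+1/2)=1$.

Suppose that $y$ is irregular. In case (a), some $f_j$ is positive at $(y_1,\dots,y_k)$ and is supported in the given neighbourhood. Then $Z_{j,1}>0$ and $\rho_{j,T}\to0$. In case (b), we may take $f$ with values in $[0,1]$, after separating its positive and negative parts and rescaling. By uniform approximation, the averages of some function in our family also fail to converge, so they cross some rational interval infinitely often. In both cases $e_\infty(v,y)=\infty$.

Under Assumption~\ref{ass:initial}, Theorem~\ref{thm:rep} and Remark~\ref{rem:cone} show that, almost surely, $v'X$ escapes for all $v\notin\HS$. An escaping sequence satisfies (a) with $k=1$. \qed

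\vspace{0.6cm}
\noindent\textbf{Proof of Theorem \ref{thm:complete}}: The idea, which is in the spirit of \citet{rainwater1969}, is that a compact set that is null for a compact family of laws has neighbourhoods of uniformly small probability.

Let $F$ be a closed ball in the unit sphere, and let $K$ be a non-empty compact subset of $A_F:=\{x:\Sigma(x)\cap F=\emptyset\}$. For $v\in F$, put $K_v:=\{v'x:x\in K\}$, which is a compact subset of $\R^{\N}$. Let $\mathcal M$ be the weakly compact set of stationary laws on $\bar\R^{\N}$.

We first show that $\mu(K_v)=0$ for all $v\in F$ and $\mu\in\mathcal M$. Otherwise, after conditioning on $\R^{\N}$, there is a real stationary series $Y$ with $\Prob(Y\in K_v)>0$. A continuous surjection between compact metric spaces has a Borel right inverse \citep[Section~12.C]{kechris1995}. So there is a Borel map $\psi:K_v\to K$ with $v'\psi(y)=y$. Extend it by $\psi(y):=(y_nv)_n$ outside $K_v$. The series $X:=\psi(Y)$ has $v$ as a stability relation, and yet $v\notin\Sigma(X)$ on the event $\{Y\in K_v\}$. This contradicts the definition of a rule.

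Next, define
\[
h_j(v,y):=\max_{x\in K}\Big(1-j\max_{n\leq j}\abs{y_n-v'x_n}\Big)_+,
\]
with value zero if one of $y_1,\dots,y_j$ is infinite. These functions are continuous on $F\times\bar\R^{\N}$. They equal one when $y\in K_v$ and, by compactness of $K$, they decrease to $\mathbf 1\{y\in K_v\}$. Thus the continuous functions $(v,\mu)\mapsto\int h_j(v,y)\,\mu(dy)$ decrease to zero on the compact set $F\times\mathcal M$. By Dini's theorem, there are $j_1<j_2<\cdots$ such that the function with index $j_i$ is at most $2^{-i}$ everywhere. Therefore
\[
e_T^{F,K}(v,y):=\mathbf 1\{v\in\operatorname{int}F\}\sum_{i:\,j_i\leq T}h_{j_i}(v,y)
\]
is an evidence process, and $e^{F,K}_\infty(v,v'x)=\infty$ for all $v\in\operatorname{int}F$ and $x\in K$.

Let $F$ run through the balls with rational radius and centre in a countable dense subset of the sphere. By inner regularity, each $A_F$ is covered, up to a $Q$-null set, by countably many compact subsets $K$. Let $e$ be a combination of all the resulting processes, with positive weights whose sum is at most one. Take $x$ outside the union of the null sets, and $v\notin\Sigma(x)$. Since $\Sigma(x)$ is closed, some $F$ contains $v$ in its interior and is disjoint from $\Sigma(x)$. Then $x$ belongs to one of the corresponding sets $K$, and $e_\infty(v,v'x)=\infty$.

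For an identified model, take $Q$ to be the mixture of the laws $\Prob_\vartheta$ under the prior. The exceptional Borel set is $\Prob_\vartheta$-null for almost every $\vartheta$, and for these parameters \eqref{eq:exposed} holds almost surely. For a countable model, use a prior that charges every point. \qed

\vspace{0.6cm}
\noindent\textbf{Proof of Proposition \ref{prop:pca}}: Here $\HS=\W$, and we may assume $r\geq1$. By the ergodic theorem, there is almost surely a finite $L>0$ such that $v'S_Tv\leq L$ for all $T$ and all unit $v\in\W$. By the Courant--Fischer theorem, the same bound holds for the unit vectors of the estimated space. Each of them therefore satisfies $\abs{v'X_n}\leq\sqrt{2L}$ on at least half of the dates. For any $\delta>0$, Theorem~\ref{thm:rep}(ii) shows that this is eventually impossible when $\dist(v,\W)\geq\delta$. Both spaces have dimension $r$, and the result follows. \qed

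\vspace{0.6cm}
\noindent\textbf{Proof of Proposition \ref{prop:lower}}: Let $Q$ be the law of the sample, averaged over $\nu$ in case (ii). It suffices to find a series for which $V_\delta$ is stable and whose first $T$ observations have a law $P$ with Kullback--Leibler divergence $\operatorname{KL}(Q\,\Vert\,P)\leq c^2$. Honesty and Pinsker's inequality then give the result.

For (i), take the series $[\epsilon_n-\delta N_n,\ N_n]'$. Conditioning on $N$ gives
\[
\operatorname{KL}(Q\,\Vert\,P)=\frac{\delta^2}{2}\sum_{n\leq T}\E[N_n^2]\leq\frac{c^2}{2}.
\]

For (ii), under $Q$ we have $Y_n:=[1,\delta]X_n=Z_n+\epsilon_n$, where $Z_n:=\nu+\delta N_n$ is a random walk with $Z_0\sim\mathcal N(0,1)$. Let $\tilde Z$ be the stationary Gaussian autoregression with coefficient $\phi:=\sqrt{1-\delta^2}$ and innovation variance $\delta^2$, independent of $\epsilon$. Then $\tilde Z_0\sim\mathcal N(0,1)$, and $\tilde Y:=\tilde Z+\epsilon$ is stationary. By the chain rule, the divergence between the laws of $(Z_n)_{0\leq n\leq T}$ and $(\tilde Z_n)_{0\leq n\leq T}$ is
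\[
\sum_{n=1}^T\frac{(1-\phi)^2\,\E[Z_{n-1}^2]}{2\delta^2}\leq T\delta^2=c^2,
\]
since $1-\phi\leq\delta^2$ and $\E[Z_{n-1}^2]\leq2$. Adding the noise does not increase it.

Given $\tilde Y$, draw $\tilde X_1,\dots,\tilde X_T$ from the conditional law under $Q$ of the sample given $Y_1,\dots,Y_T$, evaluated at $\tilde Y_1,\dots,\tilde Y_T$. Set $\tilde X_n:=[\tilde Y_n,0]'$ for $n>T$. The laws of $(Y_n)_{n\leq T}$ and $(\tilde Y_n)_{n\leq T}$ are equivalent, so $[1,\delta]\tilde X_n=\tilde Y_n$ almost surely for all $n$. Hence $V_\delta$ is stable for $\tilde X$. As the same conditional law is used for both series, $\operatorname{KL}(Q\,\Vert\,P)\leq c^2$. \qed

\vspace{0.6cm}
\noindent\textbf{Proof of Proposition \ref{prop:rank}}: We use a diagonal construction of the kind employed by \citet{ryabko2010}. Let $Z^{(1)},Z^{(2)},\dots$ be independent stationary Markov chains on $\{0,1\}$, where $Z^{(j)}$ changes state with probability $p_j\in(0,1/2]$ at each step. Put
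\[
X_n^{(k)}:=\sum_{j\leq k}(Z_n^{(j)}-Z_1^{(j)}).
\]
Every trajectory of $X^{(k)}$ coincides with that of one of the $k+1$ stationary ergodic series $\sum_{j\leq k}Z^{(j)}-i$, $i=0,\dots,k$. By a union bound, $\Prob(\tilde r_T(X^{(k)})=0)\to0$ as $T\to\infty$. Starting with $T_0:=1$, define $p_k:=2^{-k}/T_{k-1}$, and then choose $T_k>T_{k-1}$ for which this probability is at most $1/k$.

Since $\sum_jp_j<\infty$, the limit $X_n:=\lim_kX_n^{(k)}$ exists almost surely. Its increments are a stationary function of a product of mixing chains, so they are stationary and ergodic. Moreover, $X$ and $X^{(k)}$ agree up to time $T_k$ except with probability at most $T_k\sum_{j>k}p_j\leq2^{-k}$. Thus $\Prob(\tilde r_{T_k}(X)=1)\to1$.

As $n\to\infty$, $X_n^{(k)}$ converges in law to a centred binomial variable with parameters $(2k,1/2)$. It is independent of $X_n-X_n^{(k)}$, so for every $R$ and $k$,
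\[
\limsup_n\Prob(\abs{X_n}\leq R)\leq(2R+1)\binom{2k}{k}4^{-k}.
\]
Letting $k\to\infty$ shows that $\abs{X_n}\to\infty$ in probability. Hence $X$ is not the sum of a stationary series and a random constant. Therefore $\W=\{0\}$, Assumption~\ref{ass:initial} holds, and $r=0$. \qed

\vspace{0.6cm}
\noindent\textbf{Proof of Proposition \ref{prop:limits}}: H\"older continuity follows from Kolmogorov's criterion. Let $J(u):=\det[G(u_1),\dots,G(u_q)]$. By symmetry, it suffices to show that $\E\abs{J(u)}^{-\gamma}$ is integrable over the simplex $0=u_0<u_1<\dots<u_q<1$ for small $\gamma$.

For (i), we use the inequality of \citet{carbery2001}: a non-zero polynomial $f$ of degree at most $k$ in a log-concave random vector satisfies $\Prob(\abs f\leq t\,(\E f^2)^{1/2})\leq C_kt^{1/k}$. The variable $J(u)$ is a polynomial of degree at most $q$ in a Gaussian vector, so
\[
\E\abs{J(u)}^{-\gamma}\leq C\,(\E[J(u)^2])^{-\gamma/2}\quad\text{for }\gamma<1/q .
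\]
On the simplex, the means and covariances of the $G(u_i)$ are polynomials in $u$, and hence so is $\E[J(u)^2]$. It is not identically zero, because $\int_{[0,1]^q}J^2=q!\det\int_0^1GG'>0$. The same inequality, now for the uniform law on the simplex, shows that its sufficiently small negative powers are integrable.

For (ii), put $\bar d:=\max_id_i$. For every unit $\theta$ and $0\leq s<u\leq1$, the conditional law of $\theta'G(u)$ given $B$ up to time $s$ is Gaussian, with variance at least
\[
c\int_0^{u-s}\sum_i\theta_i^2\,t^{2d_i-2}\,dt\geq c'(u-s)^{2\bar d-1},
\]
for constants $c,c'>0$. Choose measurably a unit vector $\theta^{(i)}$ that is orthogonal to $G(u_1),\dots,G(u_{i-1})$ and depends only on them. The Gram--Schmidt formula gives $\abs{J(u)}\geq\prod_i\abs{(\theta^{(i)})'G(u_i)}$. For $\gamma<1$, a Gaussian variable with standard deviation $\sigma$ and any mean has absolute moment of order $-\gamma$ at most $C_\gamma\sigma^{-\gamma}$. Successive conditioning yields
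\[
\E\abs{J(u)}^{-\gamma}\leq C\prod_{i=1}^q(u_i-u_{i-1})^{-\gamma(\bar d-1/2)},
\]
which is integrable when $\gamma(\bar d-1/2)<1$. \qed

\end{document}
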